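\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remk}{Remark}

\title{On the Performance Loss of Perturbation Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation reduction shrinks the search space of a submodular optimization problem by running a pruning algorithm on a noisy copy of the objective. The main theorem of Mei, Zhang and Lu bounds the resulting loss, both deterministically and with high probability. We give one short proof of both bounds, for minimization and maximization together. Changing an optimum one element at a time shows that each wrongly fixed element costs at most the perturbation scale. The high-probability bound then follows because there are at most $n$ such elements. It holds for every outcome of the noise, and needs neither a concentration inequality nor a union bound.
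\end{abstract}

\section{INTRODUCTION}

The signs of marginal gains can certify that an element belongs to every optimum of a submodular function, or to none. Such tests are used to prune both minimization \cite{fujishige,iyer} and maximization problems \cite{goldengorin,quasi}. For functions on which the tests decide nothing, Mei et al.\ \cite{mzl} propose to add modular noise of scale $t$, prune the perturbed function, and optimize the original function over what remains.

This procedure may discard every optimum, and the main result of \cite{mzl} bounds the loss $L$ in objective value. Suppose that a fraction $R_t$ of the $n$ elements is fixed, and that $d$ elements are fixed in disagreement with a given optimum. The deterministic part \cite[Theorem 2]{mzl} bounds $L$ by the signed noise on these $d$ elements, and hence by $ntR_t$. The probabilistic part \cite[Theorem 4]{mzl} bounds $L$ by $t\sqrt{2d(n+\log(1/\delta))}$ with probability at least $1-\delta$. The original proof, which is the only one we know of, estimates insertions and deletions by two separate telescoping sums. It then applies Hoeffding's inequality to each candidate set and takes a union bound over as many as $2^n$ sets.

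In this paper, we replace that proof by two observations. First, a set discarded by the pruning can be moved into the remaining lattice by single-element changes, each of which improves the \emph{perturbed} objective. This principle is known in other settings, and we prove it in a few lines. Applied to an optimum, it gives the deterministic part, and with it $L\le td$. Second, $d\le n$, so
\[
L\le td\le t\sqrt{dn}.
\]
This is already stronger than the probabilistic part. The argument also avoids an intermediate inequality of the original proof that does not hold in general.

Sections \ref{sec:red} and \ref{sec:pert} describe the algorithms and prove the one property of them that we need. Section \ref{sec:theory} contains the main theorem, preceded for completeness by the companion bound on the reduction rate. Section \ref{sec:ex} gives examples, which no proof depends on. Section \ref{sec:rel} credits earlier ideas, and Section \ref{sec:con} concludes.

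\section{REDUCIBILITY}
\label{sec:red}

\subsection{Notations and Definitions}

Let $N$ be a set of $n$ elements. We write $Z+i$ for $Z\cup\{i\}$, $Z-i$ for $Z\setminus\{i\}$, and $f(i|Z)\triangleq f(Z+i)-f(Z)$. A function $f:2^N\to\mathbb{R}$ is \emph{submodular} if $f(i|Z)\ge f(i|Z')$ whenever $Z\subseteq Z'\subseteq N-i$. We call the minimization of such a function over $2^N$ problem P1, and its maximization problem P2. Alternatives in parentheses refer to maximization.

For $S\subseteq T\subseteq N$, the \emph{lattice} $[S,T]$ consists of all $Z$ with $S\subseteq Z\subseteq T$. The elements of $T\setminus S$ are \emph{free}, and the others are \emph{fixed}.

\subsection{Algorithms}

The reduction algorithms A1 and A2 take a submodular function $h$ and a lattice $[X_0,Y_0]=[S,T]$. Iteration $k=0,1,\dots$ computes
\[
U_k=\{i\in Y_k\setminus X_k: h(i|X_k)<0\},\qquad
D_k=\{i\in Y_k\setminus X_k: h(i|Y_k-i)>0\},
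\]
and fixes these elements as follows:
\begin{align*}
\text{A1 (minimization):}&\quad X_{k+1}=X_k\cup U_k,\quad Y_{k+1}=Y_k\setminus D_k,\\
\text{A2 (maximization):}&\quad X_{k+1}=X_k\cup D_k,\quad Y_{k+1}=Y_k\setminus U_k.
\end{align*}
Submodularity makes $U_k$ and $D_k$ disjoint, so $X_{k+1}\subseteq Y_{k+1}$. The algorithms stop when both sets are empty. If this happens at $k=0$, then $h$ is \emph{irreducible} on $[S,T]$.

We denote the final lattice by $[X,Y]$; in \cite{mzl} it is written $[X_t,Y_t]$. The \emph{contraction} of a set $Z$ is
\[
\pi(Z)\triangleq (Z\cup X)\cap Y\in[X,Y].
\]
It follows the algorithm on the fixed elements and follows $Z$ on the free ones.

\begin{prop}
\label{prop}
Suppose A1 (A2), run on a submodular function $h$, reduces $[S,T]$ to $[X,Y]$. If $Z\in[S,T]$ and $Z\notin[X,Y]$, then $h(\pi(Z))<h(Z)$ \textup{(}$h(\pi(Z))>h(Z)$\textup{)}.
\end{prop}

\begin{proof}
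Let $k$ be the iteration that discards $Z$. That is, $Z\in[X_k,Y_k]$, but $Z$ disagrees with the algorithm on some $i\in U_k\cup D_k$. Since $X_k\subseteq Z-i\subseteq Y_k-i$, submodularity gives
\[
h(i|Y_k-i)\le h(i|Z-i)\le h(i|X_k).
\]
So $h(i|Z-i)$ is negative if $i\in U_k$ and positive if $i\in D_k$. In either case, switching the membership of $i$ in $Z$ to agree with A1 (A2) strictly decreases (increases) $h$. The new set lies in $[S,T]$, has the same contraction, and is one element closer to it. Repeat until the contraction is reached.
\end{proof}

In particular, A1 (A2) never discards a minimizer (maximizer) of $h$.

\section{PERTURBATION REDUCTION}
\label{sec:pert}

A \emph{perturbation of scale $t$} is a function $r(Z)=\sum_{i\in Z}r(i)$ with $|r(i)|\le t$ for all $i$. In \cite{mzl}, the values $r(i)$ are independent and uniform on $[-t,t]$. The function $g\triangleq f+r$ is submodular, because $g(i|Z)=f(i|Z)+r(i)$ for $i\notin Z$.

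Algorithm A3 (A4) of \cite{mzl} starts from a lattice that contains all optima of P1 (P2), for example $[\emptyset,N]$, and has three steps.
\begin{enumerate}
\item Reduce this lattice by running A1 (A2) on $f$. Call the result $[S,T]$.
\item Reduce $[S,T]$ by running A1 (A2) on $g$. Call the result $[X,Y]$.
\item Return a minimizer (maximizer) $P$ of $f$ over $[X,Y]$.
\end{enumerate}
Step 1 does nothing when $f$ is irreducible, and in any case $[S,T]$ contains all optima of $f$ by Proposition \ref{prop}. From now on, $\pi$ is the contraction into the lattice of Step 2, and $R_t\triangleq 1-|Y\setminus X|/n$ is the \emph{reduction rate}.

\section{THEORETICAL ANALYSIS}
\label{sec:theory}

We first bound how much Step 2 prunes, and then how much it loses. The two arguments are independent.

\subsection{Reducibility Gain}

\begin{thm}
\label{thm:gain}
Let $s=|T\setminus S|>0$, and let each $r(i)$ be uniform on $[-t,t]$ with $t>0$. The expected fraction of $T\setminus S$ fixed in Step 2 is at least
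\[
1-\frac{1}{2ts}\sum_{i\in T\setminus S}\bigl(f(i|S)-f(i|T-i)\bigr).
\]
\end{thm}

\begin{proof}
Element $i$ stays free in the first iteration only if $f(i|T-i)\le -r(i)\le f(i|S)$. This has probability at most $(f(i|S)-f(i|T-i))/(2t)$. Average over $i$.
\end{proof}

This is a condensed form of the argument for \cite[Theorem 1]{mzl}. If $f(i|S)-f(i|T-i)\le c\,f(i|S)$ for all $i\in T\setminus S$, it gives their bound $1-c\kappa/(2ts)$, where $\kappa=\sum_{i\in T\setminus S}f(i|S)$. Their curvature $c$ imposes this condition only on elements with $f(i|S)>0$. Section \ref{sec:ex} shows that the other elements cannot be left out.

\subsection{Performance Loss}

Fix any optimum $O$ of P1 (P2). The \emph{performance loss} of A3 (A4) is $L\triangleq|f(P)-f(O)|$. The wrongly fixed elements are those on which $O$ and $\pi(O)$ differ, namely those of $X\setminus O$ and $O\setminus Y$. Let $d$ be their number, which is called $M_r$ ($N_r$) in \cite{mzl}. Their signed noise is
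\[
B\triangleq
\begin{cases}
r(O)-r(\pi(O))=-r(X\setminus O)+r(O\setminus Y)&\text{for A3},\\
r(\pi(O))-r(O)=r(X\setminus O)-r(O\setminus Y)&\text{for A4}.
\end{cases}
\]
The following is the main theorem.

\begin{thm}
\label{thm:loss}
Run A3 (A4) on any submodular $f$ with any perturbation of scale $t$. If $d=0$, then $L=B=0$. If $d\ge1$, then
\begin{equation}
\label{eq:det}
L<B\le td\le ntR_t,
\end{equation}
and for every $\delta\in(0,1]$,
\begin{equation}
\label{eq:prob}
L<t\sqrt{dn}\le t\sqrt{2d\,(n+\log(1/\delta))}.
\end{equation}
\end{thm}

\begin{proof}
If $d=0$, then $O=\pi(O)\in[X,Y]$, so $L=B=0$. Otherwise $O$ lies in $[S,T]$ but not in $[X,Y]$, and we apply Proposition \ref{prop} with $h=f+r$ and $Z=O$. Since $P$ is at least as good as $\pi(O)$ for $f$,
\begin{align*}
\text{for A3:}&\quad L\le f(\pi(O))-f(O)<r(O)-r(\pi(O))=B,\\
\text{for A4:}&\quad L\le f(O)-f(\pi(O))<r(\pi(O))-r(O)=B.
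\end{align*}
Now $B$ is a sum of $d$ terms $\pm r(i)$, so $B\le td$. There are $nR_t$ fixed elements, so $d\le nR_t$. This proves \eqref{eq:det}. Finally, $d\le n$ gives $td\le t\sqrt{dn}$, which proves \eqref{eq:prob}.
\end{proof}

Inequality \eqref{eq:det} gives \cite[Theorem 2]{mzl}. Inequality \eqref{eq:prob} gives \cite[Theorem 4]{mzl} with probability one in place of $1-\delta$. We have not assumed that $f$ is irreducible, or that the values $r(i)$ are independent or centered.

\begin{remk}
\label{rem:strict}
All the loss inequalities in \cite{mzl} are printed as strict. The bounds on $L$ by $B$ and by the square root read $0<0$ when $d=0$, and so does $B<ntR_t$ when $R_t=0$. These cases must be read as equalities. In all other cases we recover strictness. For the bounds on $L$, it is part of Theorem \ref{thm:loss}. For the remaining bound, uniform noise with $t>0$ almost surely has $|r(i)|<t$ for all $i$, and then $B\le\sum_{i\notin Y\setminus X}|r(i)|<ntR_t$ whenever $R_t>0$.
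\end{remk}

\section{EXAMPLES}
\label{sec:ex}

The first three examples use the cut function of a single arc. Here $N=\{a,b\}$, $f(\{a\})=1$, and $f$ vanishes on the other three sets. Its marginal gains are
\[
f(a|\emptyset)=1,\quad f(a|\{b\})=0,\quad f(b|\emptyset)=0,\quad f(b|\{a\})=-1,
\]
so it is submodular and irreducible. We start from $[\emptyset,N]$, and take $O=\emptyset$ for P1 and $O=\{a\}$ for P2.

\paragraph{The Equality Case.}
For any $t>0$, the event $r(a)>0>r(b)$ has probability $1/4$. On this event A4 finds $X=Y=\{a\}$, so $d=0$. The exception in Remark \ref{rem:strict} is therefore necessary.

\paragraph{Sharpness.}
Let $t>1$ and $r(a)<-1$. If $r(b)<0$, then A4 finds $X=Y=\emptyset$. If $r(b)>1$, then A3 finds $X=Y=\{a\}$. Both events have positive probability and give $L=d=1$. Letting $t$ decrease to $1$ shows that the constant in $L\le td$ is optimal.

Next take $t=2$, and maximize the sum of $n/2$ disjoint copies of $f$. Each copy independently has $r(a)<-1$ with probability $1/4$, and then loses $1$. Thus $L\ge n/10$ with probability tending to one. Since $d\le n$, the term $n$ in \eqref{eq:prob} cannot be replaced by $o(n)$, even if a fixed failure probability $\delta<1$ is allowed.

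\paragraph{The Order of the Changes.}
Let $t>1$, $r(a)<-1$ and $0<r(b)<1$. Then A4 excludes $a$ in one iteration and includes $b$ in the next, so $X=Y=\{b\}$. The original proof makes all insertions into $O$ before any deletion, and its equations (2)--(6) assert that
\[
f(O\cup X)-f(O)>-r(X\setminus O).
\]
Here this reads $-1>-r(b)$, which is false. The decision to include $b$ is justified only after $a$ has left. The proof of Proposition \ref{prop} removes $a$ first, because it always acts on the iteration that discards the current set.

\paragraph{Curvature.}
Let $N=\{a,b,u,v\}$, $t=1$, and
\[
f(Z)=\tfrac12\,\mathbf{1}[a\in Z,\ b\notin Z]-\mathbf{1}[u,v\in Z].
\]
This function is submodular and irreducible, and only $a$ has $f(i|\emptyset)>0$. Computing the curvature from $a$ alone gives $c=1$ and $1-c\kappa/(2ts)=15/16$. With probability $1/4$, however, both $r(u)$ and $r(v)$ lie in $(0,1)$. Then, while $u$ and $v$ are both free, $g(i|X_k)=r(i)>0$ and $g(i|Y_k-i)=r(i)-1<0$ for $i\in\{u,v\}$, so neither is ever fixed. The expected reduction rate is thus at most $7/8$.

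\section{RELATED WORK}
\label{sec:rel}

The first iteration of A1 appears in Fujishige \cite{fujishige}, and its iterated form in Iyer et al.\ \cite{iyer}. Algorithm A2 is the preliminary preservation algorithm of Goldengorin \cite{goldengorin}. Algorithms A3 and A4, the bounds reproved here, and the comparison of the output with $\pi(O)$ are due to Mei et al.\ \cite{mzl}. They also estimate the expected number of mistakes in each iteration \cite[Theorems 5 and 6]{mzl}. The main theorem does not use those estimates, and we do not treat them.

We claim no novelty for the principle in Proposition \ref{prop}. Its maximization case is a result of Tang et al.\ \cite[Corollary 1]{tang}, who treat differences of submodular functions. Mei, Zhao and Lu \cite{quasi} use the same single-element switch to show that local optima survive reduction. Buchbinder et al.\ \cite{bfns} analyze the double greedy algorithm by contracting an optimum into the current lattice. In energy minimization, the switch corresponds to dead-end elimination \cite{dee}, and $\pi$ is an improving mapping in the sense of Shekhovtsov \cite{shekhovtsov}. Wang et al.\ \cite[Section 4]{wang} change one variable at a time to bound the additive error of inexact preprocessing for Markov random fields. Our contribution is to observe that this principle, applied to $f+r$ and combined with $d\le n$, yields the whole performance loss theorem.

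\section{CONCLUSIONS}
\label{sec:con}

Both loss bounds for perturbation reduction follow from one fact: contraction improves the perturbed objective. The resulting inequality $L\le td$ holds for every bounded perturbation, has the optimal constant, and implies the high-probability bound with certainty. In this analysis, randomness is needed only to show that the perturbation fixes many elements.

\begin{thebibliography}{10}

\bibitem{bfns}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
A tight linear time (1/2)-approximation for unconstrained submodular maximization.
In \emph{FOCS}, pages 649--658, 2012.

\bibitem{dee}
J.~Desmet, M.~De~Maeyer, B.~Hazes, and I.~Lasters.
The dead-end elimination theorem and its use in protein side-chain positioning.
\emph{Nature}, 356:539--542, 1992.

\bibitem{fujishige}
S.~Fujishige.
\emph{Submodular Functions and Optimization}.
Elsevier, second edition, 2005.

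\bibitem{goldengorin}
B.~Goldengorin.
Maximization of submodular functions: Theory and enumeration algorithms.
\emph{European Journal of Operational Research}, 198(1):102--112, 2009.

\bibitem{iyer}
R.~Iyer, S.~Jegelka, and J.~Bilmes.
Fast semidifferential-based submodular function optimization.
In \emph{ICML}, pages 855--863, 2013.

\bibitem{mzl}
J.~Mei, H.~Zhang, and B.-L.~Lu.
On the reducibility of submodular functions.
In \emph{AISTATS}, PMLR 51:186--194, 2016. arXiv:1601.00393.

\bibitem{quasi}
J.~Mei, K.~Zhao, and B.-L.~Lu.
On unconstrained quasi-submodular function optimization.
In \emph{AAAI}, 2015. arXiv:1408.4389.

\bibitem{shekhovtsov}
A.~Shekhovtsov.
Maximum persistency in energy minimization.
In \emph{CVPR}, 2014. arXiv:1404.3653.

\bibitem{tang}
J.~Tang, X.~Tang, and J.~Yuan.
Towards profit maximization for online social network providers.
In \emph{INFOCOM}, 2018. arXiv:1712.08963.

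\bibitem{wang}
C.~Wang, C.~Herrmann, and R.~Zabih.
A discriminative view of MRF pre-processing algorithms.
arXiv:1708.02668, 2017.

\end{thebibliography}

\end{document}
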